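# The Round Complexity of Eliciting Causal Variables Hidden among Distractors from a Few Fresh Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models are now used to propose causal variables from unstructured data. The model reads a few documents and names a factor, and a statistical procedure checks the factor and chooses the next documents. The existing convergence guarantee for this loop assumes that each round succeeds with constant probability. We determine, in a planted model, when such convergence is possible and what elicitation costs otherwise.

In the model, $k$ variables with an arbitrary joint law are each hidden among $N$ candidates. Distractors are independent of everything else given the observed variables. Each document is read once, replies have $B$ bits, and verification is exact. For every such world and every monotone goal, such as finding a Markov blanket or an adjustment set, the optimal number of rounds is the reciprocal of an explicit one-round quantity, up to a factor $O_k(B^{k+2})$. The lower bound covers all feedback rules and all proposers, however powerful, even when every earlier reply is remembered.

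For a fixed discrete world with $B=N^{o(1)}$ and $\mu\log N$ examples selected from a much larger pool, we find the exact exponent of the number of rounds. There is a sharp threshold in $\mu$ between constantly many and polynomially many rounds. In one world, optimal feedback needs constantly many rounds while maximum-entropy feedback needs almost $N$. The main tool is a data-processing inequality for several jointly planted coordinates that holds at every signal strength.

## 1 Introduction

Causal discovery starts from a list of variables, and for reviews, clinical notes or images nobody supplies that list. Liu et al. (2024) proposed to obtain it from a large language model (LLM). In their COAT framework, the LLM reads a handful of examples and suggests factors. The factors are annotated and tested, and the results decide which examples it reads next. Their procedures for Markov blankets, partial ancestral graphs and adjustment sets all rest on this loop.

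Their convergence analysis starts from a condition called the ability of the LLM. In each round, with a fixed positive probability, the LLM must propose a factor that removes a fixed fraction of the unexplained information about the target. Exponential convergence follows. The condition leaves open whether any proposer could do this from a few examples, and which examples it should be shown. This leads to the question:

> *What can be elicited from a proposer that sees only a few examples at a time, and at what cost?*

We study a model in which prior knowledge narrows each causal variable down to $N$ candidates, and the data must do the rest. We divide the question into three parts.

- **Q1.** How many rounds do the best proposer and the best feedback rule need?
- **Q2.** How many examples must a prompt contain for fast convergence to be possible?
- **Q3.** How much does feedback help, and which examples should it select?

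| Setting | Result | Statement |
|---|---|---|
| Any planted world and monotone goal | Optimal rounds within a factor $O_k(B^{k+2})$ | Theorem 4 |
| Fixed discrete planted world | Exact exponent and sharp threshold | Theorem 6 |
| Arbitrarily dependent discrete factors, single-factor goal | Worst-case threshold of $\log N/\varepsilon$ examples | Proposition 8 |
| A world with two causes | Optimal feedback takes $O(1)$ rounds, entropy feedback almost $N$ | Proposition 9 |
| Fixed Gaussian planted world | Sharp threshold with boundedly many examples | Proposition 10 |

*Table 1: Main results. All assume that each document is read once and that verification is exact. The last four take $B=N^{o(1)}$.*

For **Q1**, we assign a *salience* to each set of already discovered variables. It measures how well some undiscovered group of variables can be made to stand out from its distractors in one prompt. The optimal number of rounds is the reciprocal of the smallest salience among the sets that miss the goal, up to the factor in Table 1. A proposer without memory attains the upper bound. The harder direction shows that weak evidence cannot be accumulated much faster by passing notes between rounds.

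For **Q2**, we evaluate the salience in discrete worlds through Rényi divergences. Above an explicit multiple of $\log N$ examples, a constant number of rounds suffices. Below it, every protocol needs $N^{\Omega(1)}$ rounds. In that range no LLM in this model can satisfy the ability condition with constants independent of $N$.

For **Q3**, the useful examples are those that move an undiscovered variable furthest from the law of its distractors. These need not be the examples on which the target is most uncertain.

Section 2 reviews related work, and Section 3 sets up the framework. Section 4 states the general results, and Section 5 works out two cases. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Eliciting Variables

*Causal learning with LLMs.* COAT (Liu et al., 2024) is our starting point. Li et al. (2026) add domain knowledge to factor proposal, and Zheng et al. (2026) discuss the role of language agents in causal discovery. Markov blanket algorithms, including the higher-order method of Lee et al. (2026), take the candidate variables as already measured.

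*Learning from contrasts.* Zou et al. (2015) elicit features from people by adaptive comparisons and prove that adaptivity helps. Dasgupta et al. (2018) study a teacher who supplies discriminating features. In our setting the proposer does not know which features are relevant.

### 2.2 Inference under Information Constraints

*Planted coordinates.* Shamir (2014) and Braverman et al. (2016) bound what short messages reveal about one planted coordinate. After truncation, the one-coordinate case of our Proposition 5 is essentially their phenomenon. Dagan and Shamir (2018) treat planted pairs with sufficiently weak correlation, and Amiraz et al. (2022) give thresholding protocols for sparse Gaussian means.

A causal variable may be detectable only together with others, as with a spouse and a child of the target. We therefore need a bound for arbitrary joint laws that loses no power of $N$ at any signal strength. To our knowledge, that bound is new. Its proof combines the duality used in Chang's lemma with moment counting of the kind used for subgraph counts (Janson et al., 2004).

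*Exponents and selection.* The Rényi expression in Theorem 6 is the strong converse exponent of hypothesis testing (Han and Kobayashi, 1989). Thresholds indexed by subsets also arise in support recovery (Scarlett and Cevher, 2017). The use of extreme cases in Proposition 10 is the idea behind selective genotyping (Lander and Botstein, 1989).

## 3 The Few-Shot Elicitation Framework

*Notation.* We write $[k]=\{1,\dots,k\}$ and $Z_S=(Z_i)_{i\in S}$. All spaces are standard Borel, and $\log$ is the natural logarithm. The Kullback–Leibler divergence is $D$, and $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP/dQ)^\alpha\,dQ$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le \mathrm{TV}\le\sqrt{2H^2}$.

### 3.1 Preliminary and Overview

Each document comes with structured variables $U$, which include the target $Y$. It also expresses hidden causal variables $Z=(Z_1,\dots,Z_k)$. The law $P$ of $(U,Z)$ is arbitrary, and faithfulness is not required.

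**Assumption 1 (Planted world).** For each $i\in[k]$ there is a list of $N$ candidate factors $w_{i,1},\dots,w_{i,N}$. The positions $J_1,\dots,J_k$ are independent and uniform on $[N]$, and $w_{i,J_i}=Z_i$ on every document. The other candidates are *distractors*. Given $(U,Z)$ they are independent, and those in list $i$ have law $\nu_i(\cdot\mid U)$. A document consists of $U$ and all candidate values. Documents are i.i.d. given $J$.

**Definition 1 (Protocol).** Fix $1\le m\le n$ and $B\ge k\lceil\log_2(N+1)\rceil$. Each round has three steps.

1. *Feedback.* A controller receives $n$ new documents. It sees $U$ and the previously named factors on them, and selects $m$ documents.
2. *Proposal.* A proposer reads the selected documents in full, together with any instruction from the controller. It returns $B$ bits. The reply names at most one factor per list, and the remaining bits are free notes.
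3. *Verification.* The controller learns the exact joint law of $U$ and all named factors. The documents are discarded.

The controller remembers everything it has seen and may pass all of it to the proposer. The proposer has no other memory. Both may be randomized, may know $P$ and $\nu$, and have unlimited computing power. Neither is told $J$.

**Definition 2 (Goal and round complexity).** A *goal* is a family $\mathcal F$ of subsets of $[k]$, closed under supersets, with $[k]\in\mathcal F$ and $\emptyset\notin\mathcal F$. The *round complexity* $T^*$ is the least $T$ for which some protocol satisfies
$$\Pr\big(\{i: w_{i,J_i}\text{ is named within }T\text{ rounds}\}\in\mathcal F\big)\ge\tfrac12 .$$

For a Markov blanket with $U=Y$, take $\mathcal F=\{S: Y\perp\!\!\!\perp Z\mid Z_S\}$. For effect estimation, take the sets $S$ such that $(U,Z_S)$ contains a valid adjustment set. For orientation, take the sets containing a subset whose partial ancestral graph with $U$ shows the desired mark. Enumerating the lists always gives $T^*\le N$.

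### 3.2 Salience

Suppose the variables in $S\subsetneq[k]$ have been found, and put $C_S=(U,Z_S)$. Let $\mathbf c=(c_1,\dots,c_m)$ be the values of $C_S$ on the selected documents, and let $u_t$ be the $U$-part of $c_t$. For nonempty $A\subseteq[k]\setminus S$, define
$$P_A^{\mathbf c}=\bigotimes_{t=1}^m P(Z_A\in\cdot\mid C_S=c_t),\qquad \nu_A^{\mathbf c}=\bigotimes_{t=1}^m\bigotimes_{i\in A}\nu_i(\cdot\mid u_t).$$
These are the laws, on the prompt, of the true tuple and of a tuple of distractors.

**Definition 3 (Salience).** Put
$$\gamma_A(\mathbf c)=\sup_E\frac{P_A^{\mathbf c}(E)}{1+N^{|A|}\,\nu_A^{\mathbf c}(E)},\qquad \gamma(S,\mathbf c)=\max_A\gamma_A(\mathbf c),$$
$$\gamma(S)=\mathbb E\max_{\mathbf c}\gamma(S,\mathbf c),\qquad \gamma^*=\min_{S\notin\mathcal F}\gamma(S).$$
The expectation is over a pool of $n$ documents, and the maximum over $\mathbf c$ ranges over all choices of $m$ of them.

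The numerator is the chance that the true tuple shows the pattern $E$. The denominator accounts for tuples of distractors that show it too. Taking $E$ to be the whole space gives $\gamma(S,\mathbf c)\ge 1/(2N)$. The supremum is attained at the likelihood-ratio level set $\{dP_A^{\mathbf c}>\gamma_A(\mathbf c)N^{|A|}d\nu_A^{\mathbf c}\}$, so all choices below can be made measurably.

### 3.3 Elicitation by Matching Tables

For finite alphabets, the following protocol uses neither $P$ nor $\mathcal F$.

**Algorithm 1.** Start with no accepted factor, so $S=\emptyset$. In even rounds, name the next entry of every list. In odd rounds, while $S\ne[k]$:

1. Draw uniformly a nonempty $A\subseteq[k]\setminus S$, and then a contingency table for $(C_S,Z_A)$ with total count $m$.
2. Select $m$ documents that reproduce the $C_S$-margin of the table. Skip the round if the pool has no such documents.
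3. Ask for one factor from each list in $A$ so that the documents reproduce the whole table. The proposer chooses uniformly among the tuples that qualify, if there are any.
4. Accept the factor from list $i$ if its conditional law, given $C_S$ and the rest of the tuple, differs from $\nu_i(\cdot\mid U)$. Add the accepted indices to $S$.

### 3.4 Practical Discussions

*Prior knowledge.* The quantity $\log N$ is the uncertainty that remains after the LLM has used what it knows about the domain. A better-informed model has a smaller $N$.

*Agents.* The controller can represent any scaffold that stores replies and writes prompts. Several calls on the same documents count as one round, with $B$ their total reply length.

*Fresh documents.* Definition 1 describes sampling examples from a large corpus. It does not cover a protocol that returns to a document and reads it alongside different ones.

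## 4 Complexity Analysis

### 4.1 On General Planted Worlds

**Theorem 4.** Under Assumption 1, for every $P$, $\nu$, $\mathcal F$, $N$, $m$, $n$ and $B$,
$$\frac{c_k}{B^{k+2}\,\gamma^*}\;\le\;T^*\;\le\;\frac{C_k}{\gamma^*},$$
where $c_k,C_k>0$ depend only on $k$. For finite alphabets, Algorithm 1 reaches the goal with probability at least $1/2$ within $(m+1)^{C}/\gamma^*$ rounds. Here $C$ depends only on $k$ and the alphabet sizes.

For fixed $k$ and replies of polylogarithmic length, the two bounds differ by a polylogarithmic factor. Notes and reasoning over the history can therefore save at most that factor. The lower bound comes from the following inequality.

**Proposition 5 (Short replies).** Let $P$ be a law on $\mathcal X_1\times\dots\times\mathcal X_r$ with marginals $P_A$. Let $\nu_i$ be a law on $\mathcal X_i$, let $\nu_A=\bigotimes_{i\in A}\nu_i$, and put
$$\gamma=\max_{\emptyset\ne A\subseteq[r]}\ \sup_E\frac{P_A(E)}{1+N^{|A|}\nu_A(E)} .$$
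Under $\mathbf P_0$, the entries of an $r\times N$ array $X$ are independent, with $X_{ij}\sim\nu_i$. For $J\in[N]^r$, the law $\mathbf P_J$ replaces $X_J=(X_{i,J_i})_{i\le r}$ by an independent draw from $P$. If $M$ is a randomized function of $X$ with at most $2^B$ values and $B\ge1$, then
$$N^{-r}\sum_J H^2\big(\mathbf P_J^M,\mathbf P_0^M\big)\le C_r\,B^{r+2}\,\gamma .$$

The bound is linear in $\gamma$, which is what makes the exponents below exact.

### 4.2 On Discrete Factors

Write $P_{A|c}$ and $\nu_{A|c}$ for the laws of Section 3.2 on a single document. Maxima over $c$ range over values of $C_S$ with positive probability. Minima over $A$ range over nonempty subsets of $[k]\setminus S$.

**Theorem 6.** Under Assumption 1, fix $P$, $\nu$ and $\mathcal F$, with finite alphabets and every $\nu_i(\cdot\mid u)$ strictly positive. Let $N\to\infty$ with $m=\lfloor\mu\log N\rfloor$ for a fixed $\mu>0$, with $n/m\to\infty$ and $B=N^{o(1)}$. Then $T^*=N^{\theta+o(1)}$, where
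$$\theta=\max_{S\notin\mathcal F}\ \min_A\ \sup_{\alpha>1}\ \Big(1-\frac1\alpha\Big)\Big(|A|-\mu\max_c D_\alpha(P_{A|c}\|\nu_{A|c})\Big).$$
Define
$$\mu^*=\max_{S\notin\mathcal F}\ \min_A\ \frac{|A|}{\max_c D(P_{A|c}\|\nu_{A|c})}\in(0,\infty].$$
If $\mu>\mu^*$, then $T^*=O(1)$. If $\mu<\mu^*$, then $\theta>0$. If instead $m=o(\log N)$, then $T^*=N^{1-o(1)}$ for every $n$.

Consider the Markov blanket goal, with $U=Y$ and distractors independent of $Y$. Every set outside $\mathcal F$ leaves a fixed positive amount of information unexplained. The ability condition of Liu et al. (2024), with constants independent of $N$, would therefore give $T^*=O(1)$. So no protocol satisfies that condition when $\mu<\mu^*$.

The last claim of the theorem covers prompts of bounded size. With discrete factors and such prompts, fast success in this model has to come from a short candidate list.

The distractors may also be noisy readings of the hidden variables.

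**Corollary 7.** In Theorem 6, allow the distractor laws $\nu_i(\cdot\mid U,Z)$ to depend on $Z$. Let $V=(\nu_i(\cdot\mid U,Z))_{i\le k}$, which is a finite-valued function of $(U,Z)$. Then $T^*=N^{\theta+o(1)}$, where $\theta$ is computed with $(U,V)$ in place of $U$.

### 4.3 On Arbitrary Vocabularies

We now drop Assumption 1. Let $U=Y$, and let $Y$ and one list of $N$ factors have any unknown joint law. Call a set $W$ of named factors *$\varepsilon$-complete* if $I(Y;w\mid W)\le\varepsilon$ for every single factor $w$ in the list. This is the stopping condition of forward Markov blanket search.

**Proposition 8.** Fix finite alphabets with at least two symbols, $0<\varepsilon<\log2$ and $\mu>0$. Let $m=\lfloor\mu\log N\rfloor$ and $B=N^{o(1)}$.

1. If $\mu\varepsilon>1$, one protocol outputs an $\varepsilon$-complete set in $O(1)$ rounds with probability $1-o(1)$, uniformly over all joint laws.
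2. If $\mu\varepsilon<1$, every protocol that succeeds with probability at least $1/2$ on all joint laws needs $N^{\Omega(1)}$ rounds.

Part 1 is an Occam argument. Part 2 shows that neither feedback nor memory improves its constant in the worst case.

## 5 Case Studies

### 5.1 A Cause That Acts in a Rare Context

COAT draws its feedback from the cluster in which $Y$ has the largest conditional entropy. We idealize this as the *entropy rule*. It takes the stratum of the discovered causal variables with the largest entropy of $Y$, and selects documents within that stratum using only $Y$.

Let $Z_1$ take the values $0,1,2$ with probabilities $\frac{1-\eta}2,\frac{1-\eta}2,\eta$. Let $Z_2\sim\mathrm{Bernoulli}(1/8)$ be independent of $Z_1$. The target $U=Y$ is binary:

- if $Z_1\in\{0,1\}$, then $Y=Z_1$ with probability $3/4$, independently of $Z_2$;
- if $Z_1=2$, then $Y=Z_2$.

Distractors in list $i$ are independent copies of $Z_i$. The goal is the Markov blanket $\{Z_1,Z_2\}$.

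**Proposition 9.** Fix a sufficiently small $\eta>0$. Let $m=\lfloor8\log N\rfloor$, $n/m\to\infty$ and $B=N^{o(1)}$. Then $T^*=O(1)$. A protocol that selects documents using only $Y$, or by the entropy rule, needs at least $N^{1-168\eta-o(1)}$ rounds, whatever its proposer.

The entropy rule keeps showing documents on which the remaining uncertainty is pure noise.

### 5.2 Linear Gaussian Worlds

With graded factors, a large pool can replace a long prompt. Let $(U,Z)$ have a fixed, centred, nondegenerate Gaussian law with $\operatorname{Var}Z_i=1$. Let the distractors be independent standard normal variables. Put
$$R^2(i\mid S)=\operatorname{Var}\mathbb E[Z_i\mid C_S],\qquad \rho=\min_{S\notin\mathcal F}\ \max_{i\notin S}R^2(i\mid S).$$

**Proposition 10.** Fix $m$ and $\kappa>0$. Let $n=\lceil N^\kappa\rceil$ and $B=N^{o(1)}$. If $m\kappa\rho>1$, then $T^*=O(1)$. If $m\kappa\rho<1$, then $T^*=N^{\Omega(1)}$.

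A variable thus comes within reach once the known variables explain more than a fraction $\log N/(m\log n)$ of its variance.

## 6 Discussion and Conclusions

In planted worlds, one quantity governs the cost of few-shot elicitation for Markov blankets, adjustment sets and edge orientations. It identifies when fast convergence is possible and which examples achieve it.

The results have limits. The constants grow quickly with $k$. The upper bounds use a proposer that can search its candidates for a pattern, and we do not claim that current LLMs do this. Only listed factors can be annotated, so a single query cannot pool many candidates.

Two questions remain open. The first is whether the lower bound survives when documents can be reread in overlapping groups, a problem that resembles number-on-the-forehead communication. The second is to find the instance-wise complexity when the distractors form a large causal network of their own.

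## Appendix A. Proofs for Theoretical Results

### A.1 Proof of Proposition 5

**Step 1: truncation.** For nonempty $A$, let $G_A$ be a positive set in a Hahn decomposition of $P_A-2\gamma N^{|A|}\nu_A$. By the definition of $\gamma$,
$$P_A(G_A)\le\gamma+\gamma N^{|A|}\nu_A(G_A)\le\gamma+\tfrac12P_A(G_A),$$
so $P_A(G_A)\le2\gamma$.

Restrict $P$ to the points $x$ with $x_A\notin G_A$ for all $A$. This removes mass $\delta\le2^{r+1}\gamma$. The restriction has a density $g$ with respect to $\nu_{[r]}$, with mean $\bar g=1-\delta$. Its marginal densities satisfy
$$g_A\le2\gamma N^{|A|}\ \text{ a.e.},\qquad\text{and hence}\qquad \bar g\le2\gamma N^{|A|}\qquad(A\ne\emptyset).\tag{1}$$

Let $\mathbf P'_J$ have density $g(X_J)+\delta$ with respect to $\mathbf P_0$. Both $\mathbf P_J$ and $\mathbf P_J'$ dominate the measure $g(X_J)\,\mathbf P_0$, so $\mathrm{TV}(\mathbf P_J,\mathbf P_J')\le\delta$.

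For a reply $y$ with $\pi_y=\mathbf P_0(M=y)>0$, set
$$a_{J,y}=\mathbb E_0[g(X_J)-\bar g\mid M=y],\qquad \Phi_y=N^{-r}\sum_J\min\{a_{J,y}^2,|a_{J,y}|\}.$$
Then $\mathbf P'_J(M=y)=\pi_y(1+a_{J,y})$. We have $(\sqrt{1+a}-1)^2\le\min\{a^2,|a|\}$ for $a\ge-1$. The triangle inequality for $H$ therefore gives
$$N^{-r}\sum_JH^2(\mathbf P_J^M,\mathbf P_0^M)\le2\delta+\sum_y\pi_y\Phi_y .\tag{2}$$

**Step 2: a moment bound.** Take numbers $\lambda_J\in[-1,1]$ and an even integer $q\ge2$. Put
$$F=N^{-r}\sum_J\lambda_J\big(g(X_J)-\bar g\big),\qquad\sigma^2=N^{-r}\sum_J\lambda_J^2,\qquad\Delta=4\gamma q^r .$$
We claim that, under $\mathbf P_0$,
$$\|F\|_q\le q\max\{\sqrt{2\sigma^2\Delta},\,\Delta\}.\tag{3}$$

Expand $\mathbb E_0F^q$ over sequences $(J^1,\dots,J^q)$. Join two positions when their tuples agree in some coordinate. An isolated position contributes an independent centred factor, so its term vanishes. Every remaining sequence has $s\le q/2$ components, each with at least two positions.

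In each component choose a root with the largest $|\lambda|$. The product of the $|\lambda|$ over that component is at most $\lambda_{\rm root}^2$. Reorder the sequence so that the roots come first and every later tuple agrees somewhere with an earlier one. With $\xi_J=N^{-r}(g(X_J)+\bar g)$, we obtain
$$\mathbb E_0F^q\le q!\sum_{s=1}^{q/2}\ {\sum}^{*}\ \lambda_{J^1}^2\cdots\lambda_{J^s}^2\ \mathbb E_0[\xi_{J^1}\cdots\xi_{J^q}].$$
In the starred sum, no two of the first $s$ tuples agree in any coordinate, and every later tuple agrees somewhere with an earlier one.

Now sum out the last tuple $J$. Let $I\ne\emptyset$ be the set of coordinates in which it repeats an earlier value. There are at most $q^r$ choices of $(I,J_I)$, and at most $N^{r-|I|}$ choices of the other coordinates. Given the array entries used by earlier tuples, the conditional mean of $\xi_J$ is $N^{-r}(g_I+\bar g)$. By (1), this is at most $4\gamma N^{|I|-r}$. The last tuple thus contributes a factor of at most $\Delta$.

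Repeat this until only the roots remain. They use disjoint entries and contribute at most $(2\sigma^2)^s$. Finally,
$$(2\sigma^2)^s\Delta^{q-s}\le\max\{2\sigma^2\Delta,\Delta^2\}^{q/2}\qquad\text{and}\qquad q!\,q/2\le q^q,$$
which proves (3).

**Step 3: duality.** Fix $y$ and choose $\lambda_J=\operatorname{sign}(a_{J,y})\min\{|a_{J,y}|,1\}$. Then $\sigma^2\le\Phi_y=\mathbb E_0[F\mid M=y]$. Let $q$ be the least even integer with $q\ge\max\{2,\log_2(1/\pi_y)\}$. By Hölder's inequality and (3),
$$\Phi_y\le\pi_y^{-1/q}\|F\|_q\le2q\max\{\sqrt{2\Phi_y\Delta},\Delta\}.$$
It follows that
$$\Phi_y\le8q^2\Delta\le32\gamma\,\big(2+\log_2(1/\pi_y)\big)^{r+2}.$$
There are at most $2^B$ replies, so $\mathbf P_0(\log_2(1/\pi_M)>B+v)\le2^{-v}$ for all $v\ge0$. Hence $\sum_y\pi_y\Phi_y=O_r(B^{r+2}\gamma)$, and (2) completes the proof. ∎

### A.2 Proof of the Lower Bound in Theorem 4

Fix $S\notin\mathcal F$ and a protocol with $T$ rounds. Put $R=[k]\setminus S$. Condition on $J_S$, and write $J$ for $J_R$.

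The transcript records everything the controller sees and does. For the analysis, we also record $Z_S$ on every document drawn. Let $\mathbb P_J$ be the law of the transcript. Let $\mathbb P_0$ be its law in the *null world*, where the lists in $R$ contain only distractors.

Say that $J$ is *hit* when some $w_{i,J_i}$ with $i\in R$ is named. Let $G_J$ be the event that this happens within $T$ rounds. Since $\mathcal F$ is closed under supersets, success requires $G_J$.

**One round.** Before a hit, the feedback and verification steps have the same conditional laws in both worlds. Only the replies can differ.

Condition on the transcript up to the selection in round $t$, and let $\mathbf c_t$ be the selected values of $C_S$. The documents are new, and distractors are independent of $Z$ given $U$. So the unnamed entries of the lists in $R$ are distributed as in Proposition 5, with $P=P_R^{\mathbf c_t}$ and $\nu_i=\nu_{\{i\}}^{\mathbf c_t}$. Fill the named positions with dummy entries that the reply ignores. The unnamed distractors in the other lists act as independent randomness.

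Let $h_t(J)$ be the squared Hellinger distance between the two conditional laws of the reply. Set $h_t(J)=0$ if $J$ was hit earlier. Proposition 5 gives
$$\operatorname*{avg}_J\,h_t(J)\le C B^{k+2}\gamma(S,\mathbf c_t),\tag{4}$$
where $C$ depends only on $k$.

**Many rounds.** We use the standard device of stopping the Hellinger process. Let $O_J$ be the event $\sum_{t\le T}h_t(J)>1/32$. Define a law $\mathbb Q_J$ that follows the null world with one change. Reply $t$ is drawn as in world $J$ whenever $J$ has not yet been hit and $\sum_{s\le t}h_s(J)\le1/32$.

The laws $\mathbb P_J$ and $\mathbb Q_J$ agree outside $G_J\cup O_J$, so they give this event the same probability.

Along every transcript, the changed steps have total squared Hellinger distance at most $1/32$. Backward induction shows that, with remaining budget $b$, the affinity $1-H^2$ of the two continuations is at least $1-b$. The induction step is $(1-h)(1-b+h)\ge1-b$ for $0\le h\le b$. Hence $\mathrm{TV}(\mathbb Q_J,\mathbb P_0)\le1/4$, and
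$$\mathbb P_J(G_J)\le\tfrac14+\mathbb P_0(G_J)+\mathbb P_0(O_J).$$

The law $\mathbb P_0$ does not depend on $J$, so $\operatorname{avg}_J\mathbb P_0(G_J)\le kT/N$. Suppose that $\mathbb E_0\,\gamma(S,\mathbf c_t)\le\bar\gamma$ for all $t$. Then $1/N\le2\bar\gamma$. By (4) and Markov's inequality,
$$\Pr(\text{success})\le\tfrac14+(2k+32CB^{k+2})\,T\,\bar\gamma .\tag{5}$$
Every selection rule allows $\bar\gamma=\gamma(S)$. Choosing $S$ with $\gamma(S)=\gamma^*$ proves the lower bound. ∎

### A.3 Proof of the Upper Bounds in Theorem 4

A partly correct tuple may be impossible to recognize. We therefore show how to name a whole tuple correctly. We omit $\mathbf c$ from the notation where it is fixed.

**Lemma 11.** Fix $S$, $\mathbf c$ and $\tau\ge1$, and put $K=2^{k+2}\tau$. Let $A$ maximize $K^{-|A|}\gamma_A$. Let $E$ satisfy $P_A(E)/L\ge\gamma_A/\tau$, where $L=1+N^{|A|}\nu_A(E)$. Then $\gamma_A\ge K^{-k}\gamma(S,\mathbf c)$. Moreover, a uniform choice among the candidate tuples whose values lie in $E$ is the true tuple with probability at least $K^{-k-1}\gamma(S,\mathbf c)$.

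*Proof.* The choice of $A$ gives the first claim. It also gives $\gamma_I\le\gamma_A/K$ for $\emptyset\ne I\subsetneq A$.

For such $I$, let $E_{x_I}$ be the section of $E$ at $x_I$, and put
$$L_I(x_I)=N^{|A\setminus I|}\,\nu_{A\setminus I}(E_{x_I}).$$
Given the true values $x$, this bounds the expected number of matching tuples that are true exactly on $I$. Markov's inequality gives $N^{|I|}\nu_I(L_I>L)\le1$. Therefore
$$P_I(L_I>L)\le2\gamma_I\le2\tau P_A(E)/K=2^{-k-1}P_A(E).$$

So with probability at least $P_A(E)/2$, the true values lie in $E$ and satisfy $L_I\le L$ for all $I$. Given such values, the expected number of matching tuples, including the true one, is at most $2^kL$. By Jensen's inequality, the true tuple is chosen with overall probability at least $P_A(E)/(2^{k+1}L)\ge\gamma_A/K$. ∎

**General spaces.** Take $\tau=1$. Let $S$ index the accepted factors. Select the documents that maximize $\gamma(S,\mathbf c)$, propose as in Lemma 11, and apply step 4 of Algorithm 1. The selection uses only $C_S$, so the lemma applies in every round.

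A distractor is never accepted. Call $A$ *silent* if $Z_A$ given $C_S$ has law $\bigotimes_{i\in A}\nu_i(\cdot\mid U)$ almost surely. If the true tuple is named and no member is accepted, the chain rule shows that $A$ is silent. For silent $A$ we have $\gamma_A\le1/N$. Lemma 11 therefore selects a silent set only when $\gamma(S,\mathbf c)\le K^k/N$.

While $S\notin\mathcal F$, each round thus enlarges $S$ with probability at least
$$K^{-k-1}\big(\gamma^*-K^k/N\big).$$
If $\gamma^*\ge2K^k/N$, the expected time to reach $\mathcal F$ is at most $2kK^{k+1}/\gamma^*$, and Markov's inequality applies. Otherwise enumeration takes $N<2K^k/\gamma^*$ rounds.

**Algorithm 1.** Let $d$ be the size of the alphabet of $(U,Z)$. There are at most $\tau=(m+1)^d$ tables. Take the best $\mathbf c$ in the pool, and take $A$ as in Lemma 11 for this $\tau$.

The optimal set in Definition 3 is a likelihood-ratio level set, so it is a disjoint union of sets given by single tables. Its ratio is at most the sum of their ratios. Hence some table has ratio at least $\gamma_A/\tau$.

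Algorithm 1 draws this $A$ and this table with probability at least $2^{-k}/\tau$. The preceding argument applies with that additional factor, and the even rounds supply the enumeration. ∎

### A.4 Proof of Theorem 6

Write $\theta(A\mid S)$ for the supremum over $\alpha$ in the statement. By Theorem 4, the formula for $\theta$ follows once we show that $\gamma(S)=N^{-\min_A\theta(A\mid S)+o(1)}$.

**Upper bound on salience.** Let $s=1-1/\alpha$. Hölder's inequality gives $P(E)\le(e^{D_\alpha(P\|\nu)}\nu(E))^s$. Also $1+x\ge x^s$ for $x\ge0$. Hence
$$\gamma_A(\mathbf c)\le\exp\Big\{-s\Big(|A|\log N-\sum_{t=1}^mD_\alpha(P_{A|c_t}\|\nu_{A|c_t})\Big)\Big\}.\tag{6}$$
Optimizing over $\alpha$ gives $\gamma_A(\mathbf c)\le N^{-\theta(A\mid S)}$, whatever the pool size.

**Lower bound on salience.** Let $Q$ be a law on the support of $(C_S,Z_A)$. Put
$$d_P=\sum_cQ(c)D(Q_{A|c}\|P_{A|c}),\qquad d_\nu=\sum_cQ(c)D(Q_{A|c}\|\nu_{A|c}).$$
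With probability tending to one, the pool has at least $m$ documents with each value of $C_S$. Choose the documents and the set $E$ from a table whose frequencies tend to $Q$.

The method of types (Cover and Thomas, 2006, Chapter 11) gives $P_A(E)=N^{-\mu d_P+o(1)}$ and $\nu_A(E)=N^{-\mu d_\nu+o(1)}$. Thus $\gamma(S)\ge N^{-\max_{0\le s\le1}f(Q,s)-o(1)}$, where
$$f(Q,s)=\mu d_P+s(|A|-\mu d_\nu).$$

The function $f$ is continuous, and it is affine in $s$. It is convex in $Q$, because its nonlinear part is $-\mu(1-s)$ times a conditional entropy. By the minimax theorem we may exchange $\min_Q$ and $\max_s$.

For $0<s<1$ and $\alpha=1/(1-s)$, the expression $D(Q'\|P')-sD(Q'\|\nu')$ is minimized at $Q'\propto P'^{\,\alpha}\nu'^{\,1-\alpha}$. Its minimum is $-sD_\alpha(P'\|\nu')$. Minimizing also over the margin $Q(c)$ selects the cell with the largest $D_\alpha$. The endpoints $s=0,1$ follow by continuity, so $\min_Q\max_sf=\theta(A\mid S)$.

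**Threshold.** Suppose $\mu>\mu^*$. Every $S\notin\mathcal F$ then has $A$ and $c$ with $\mu D(P_{A|c}\|\nu_{A|c})>|A|$. Take all documents from the cell $c$, and let $E=\{dP_A/d\nu_A\ge N^{|A|}\}$. Then $N^{|A|}\nu_A(E)\le1$, and $P_A(E)\to1$ by the law of large numbers. So $\gamma^*\ge\frac12-o(1)$.

Suppose $\mu<\mu^*$. Some $S\notin\mathcal F$ then has $\mu\max_cD(P_{A|c}\|\nu_{A|c})<|A|$ for all $A$. Since $D_\alpha\to D$ as $\alpha\downarrow1$, we get $\theta>0$.

Finally, Definition 3 directly gives
$$\gamma_A(\mathbf c)\le N^{-|A|}\sup\big(dP_A^{\mathbf c}/d\nu_A^{\mathbf c}\big).\tag{7}$$
This is at most $e^{O(m)}/N$, which settles the case $m=o(\log N)$. ∎

### A.5 Proof of Corollary 7

Revealing $V$ can only help, and Assumption 1 holds with $(U,V)$ in place of $U$. This gives the lower bound.

For the upper bound, first name $\lceil C\log N\rceil$ entries of each list. All but at most one per list are distractors. For large $C$, Hoeffding's inequality shows that their frequencies on a document determine $V$ with error probability at most $N^{-3}$.

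Run the protocol of Section A.3 with this estimate of $V$, using pools of size $\min\{n,m^2\}$. Run it long enough that it would succeed with probability $3/4$ if $V$ were observed. At most $N^{1+o(1)}$ documents are inspected, so all estimates are correct with probability $1-o(1)$. The acceptance step only has to distinguish finitely many fixed laws. It can do so from laws that are accurate to $N^{-3}$ in total variation. ∎

### A.6 Proof of Proposition 8

**Part 1.** Let $\mathcal Z$ be the factor alphabet. Choose $0<\zeta\le1/2$ with $(1+\zeta)(1/\mu+\zeta)+5\zeta<\varepsilon$. We first find $\eta>0$, depending only on $\zeta$ and $|\mathcal Z|$, such that for all laws $Q\ll P$ of $(Y,W,w)$,
$$I_P(Y;w\mid W)\le\eta\quad\Longrightarrow\quad I_Q(Y;w\mid W)\le(1+\zeta)D(Q\|P)+4\zeta.\tag{8}$$

Put $\tilde P(w\mid W)=(1-\zeta)P(w\mid W)+\zeta/|\mathcal Z|$ and $\varphi=\log\big(P(w\mid Y,W)/\tilde P(w\mid W)\big)$. The Donsker–Varadhan inequality gives
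$$I_Q(Y;w\mid W)\le D(Q\|P)+\mathbb E_Q\varphi\le(1+\zeta)D(Q\|P)+\zeta\log\mathbb E_Pe^{\varphi/\zeta}.$$
We always have $\varphi\le\log(|\mathcal Z|/\zeta)$. Moreover, $\varphi\le3\zeta$ unless $P(w\mid Y,W)>e^\zeta P(w\mid W)$. By Pinsker's inequality, that event has probability at most $\sqrt{\eta/2}/(1-e^{-\zeta})$. So $\mathbb E_Pe^{\varphi/\zeta}\le e^4$ for small $\eta$, which proves (8).

The protocol starts from $W=\emptyset$ and shows $m$ random documents per round. The proposer names the factor with the largest empirical value of $I(Y;w\mid W)$. The controller adds it to $W$ if the true value exceeds $\eta$, and otherwise stops. There are at most $1+\log|\mathcal Y|/\eta$ rounds, where $\mathcal Y$ is the alphabet of $Y$. All alphabets therefore stay bounded.

In each round, the method of types and a union bound show that, with probability $1-o(1)$, the empirical laws for all $N$ factors satisfy $D(Q\|P)\le1/\mu+\zeta$. By (8), every factor with true information at most $\eta$ then has empirical information below $\varepsilon-\zeta$.

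If $W$ is not $\varepsilon$-complete, fix a factor that witnesses this. Its empirical information is at least $\varepsilon-\zeta$ with probability $1-o(1)$, uniformly in the law. In that case the protocol does not stop.

**Part 2.** Let $Y$ be a fair bit. Let $Z_1$ be its output through a binary symmetric channel with $\varepsilon<I(Y;Z_1)<1/\mu$. Let the distractors be independent fair bits. Every $\varepsilon$-complete set contains $Z_1$, and $\mu^*=1/I(Y;Z_1)>\mu$. Apply (6) and Theorem 4. ∎

### A.7 Proof of Proposition 9

As $\eta\to0$, $I(Y;Z_1)$ tends to $\frac34\log\frac32+\frac14\log\frac12>1/8$. For $S=\emptyset$ or $S=\{2\}$, take $A=\{1\}$. The largest divergence over cells is at least the average, which is at least $I(Y;Z_1)$. For $S=\{1\}$, the cell $(Y,Z_1)=(1,2)$ gives $A=\{2\}$ the divergence $\log8$. So $\mu^*<8$ for small $\eta$, and Theorem 6 gives $T^*=O(1)$.

For the restricted rules, use (5) with $S=\{1\}$. Let $\ell$ be the number of selected documents with $Z_1=2$. The likelihood ratio of $Z_2$ is at most $8$ on those documents and equals $1$ on the others. By (7), $\gamma(S,\mathbf c)\le8^\ell/N$.

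We have $P(Z_1=2\mid Y)\le3\eta$. If the selection uses only $Y$, then
$$\mathbb E_0\,8^\ell\le(1+21\eta)^m\le N^{168\eta}.$$
In the null world, the entropy rule selects in this way until $Z_1$ is discovered. After that it gives $\ell=0$, because $\mathrm{Bernoulli}(1/8)$ has less entropy than $\mathrm{Bernoulli}(1/4)$. In both cases (5) holds with $\bar\gamma=N^{168\eta-1}$. ∎

### A.8 Proof of Proposition 10

Put $b_i(c)=\mathbb E[Z_i\mid C_S=c]$. On a random document, this is a centred normal variable with variance $R^2(i\mid S)$.

Suppose $m\kappa\rho>1$, and let $S\notin\mathcal F$. Choose $i\notin S$ with $R^2(i\mid S)\ge\rho$, and select the $m$ documents with the largest $b_i$. With probability tending to one, each has $b_i\ge(1-o(1))\sqrt{2\rho\log n}$. For
$$E=\Big\{x: m^{-1/2}\textstyle\sum_tx_t\ge\sqrt{2\log N}\Big\},$$
we then have $P_{\{i\}}(E)\to1$ and $N\nu_{\{i\}}(E)\le1$. So $\gamma^*\ge\frac12-o(1)$.

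Suppose $m\kappa\rho<1$. Take a set $S$ attaining $\rho$, and choose $\eta>0$ with $\beta=(1+\eta)^2m\kappa\rho<1$. Except with probability $2kn^{-\eta}$, every document in the pool has $b_i^2\le2(1+\eta)\rho\log n$ for all $i\notin S$.

Let $\Sigma_A$ be the covariance of $Z_A$ given $C_S$, which does not depend on $c$. For a fixed $\alpha>1$ close enough to $1$,
$$D_\alpha(P_{A|c}\|\nu_{A|c})=\tfrac\alpha2\,b_A^\top\big(\alpha I+(1-\alpha)\Sigma_A\big)^{-1}b_A+O(1)\le\tfrac{1+\eta}2\|b_A\|^2+O(1).$$
The sum over a prompt is therefore at most $\beta|A|\log N+O(1)$. Inequality (6) does not require finite alphabets, and it gives
$$\gamma(S)\le2kn^{-\eta}+O\big(N^{-(1-1/\alpha)(1-\beta)}\big).$$
Theorem 4 now yields both claims. ∎
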